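# The Limits of Smoothing for Divergence Frontiers: Exact Minimaxity of the Empirical Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence frontiers and frontier integrals are estimated by turning two samples of size $n$ into distributions on $k$ bins and comparing the results. Smoothing the two histograms has been recommended as a remedy for the missing mass. We determine how much it can help in the worst case, allowing each sample to be mapped in any way to a distribution on any space. For $\sqrt n\ll k\ll n$, the best worst-case error for the frontier integral is $(c+o(1))\,k/n$ with $c\approx0.5802$, and the unsmoothed empirical estimator attains it. The empirical estimator is likewise exactly optimal for the Jensen–Shannon divergence and for the frontier itself. These results follow from a rigidity theorem: any procedure that reduces the bias caused by a generic tail of rare symbols loses a factor $\log(n/k)$ elsewhere. The Krichevsky–Trofimov, Laplace, Braess–Sauer and modified Good–Turing estimators all incur this loss.

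## 1 Introduction

A generative model can fail by producing unrealistic samples or by missing part of its target. Divergence frontiers [1] display both failures on one curve, and they underlie the MAUVE scores used for text and images [2]. In practice the two distributions are quantized into $k$ bins, each is estimated from $n$ observations, and the frontier of the two estimates is reported.

Liu, Pillutla, Welleck, Oh, Choi and Harchaoui [3] analyzed this procedure and introduced the frontier integral as a summary of the curve. They bounded the error of the empirical estimator by $O((\sqrt{k/n}+k/n)\log n)$ and asked whether better estimators exist. They proposed smoothing, supported by an upper bound for add-constant estimators and by experiments that include Good–Turing. The proposal is natural. For learning a single distribution in KL divergence, smoothing is indispensable, and a suitable rule attains the exact minimax constant [4].

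We ask how far this approach can go. (a) What is the smallest worst-case error that any smoothing can achieve? (b) When smoothing removes error caused by rare symbols, what does it cost on other distributions? (c) Which property of the divergence decides the matter?

**Outline.** Sec. 2 defines the divergences and the class of estimators. Sec. 3 answers (a), with the exact constant, and (b). Sec. 4 treats the standard smoothing rules and shows that the logarithmic singularity of the divergence is essential. Proofs are in the Appendix.

**Related work.** The bounds of [3] reappear for general $f$-divergence frontiers in [2]. Two earlier negative results are closest to ours.

Jiao, Han and Weissman [5, Lemma 8] show that, for known $Q$, no estimator $\|g(\hat P_n)-Q\|_1$ of the $L_1$ distance improves on the empirical rate. There $Q$ enters unchanged, so taking $Q=P$ already forces $g$ to estimate $P$. The conclusion holds up to a constant factor.

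Jiao, Venkat, Han and Weissman [6, Thms. 4–5] show that add-constant smoothing does not improve the rate of the plug-in entropy estimator. Their bounds contain the factor $\log(n/k)$ that appears below. Our results concern arbitrary transformations of both samples and identify the leading constant.

For symmetric functionals of one distribution the situation is different, because well-chosen plug-in estimators beat the empirical one by a logarithmic factor [7]. Han [8] shows the limits of doing so for many functionals at once. For the KL divergence, logarithmic gains come from polynomial approximation [9, 10] or from fitting both distributions jointly [11].

Our rigidity theorem has the form of a constrained risk inequality [12]. The end of its proof adapts the Lehmann–Scheffé argument from completeness and convexity [13]. Our upper bounds use the standard bias and variance methods of [6, 14].

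**Notation.** The alphabet is $\mathcal X=\{0,\dots,k-1\}$, and $U_S$ is the uniform distribution on $S\subset\mathcal X$. We observe independent samples $X\sim P^n$ and $Y\sim Q^n$, with empirical measures $\hat P_n,\hat Q_n$. Limits are taken along arbitrary sequences of pairs $(n,k)$ with $n\to\infty$, and $a\ll b$ means $a/b\to0$. Logarithms are natural, and $\log_+=\max(\log,0)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $k$.

## 2 Divergence frontiers and smoothing schemes

**Frontiers and their summaries.** Let $R_\lambda=\lambda P+(1-\lambda)Q$. The divergence frontier is the curve
$$\mathcal F_\lambda(P,Q)=\big(\mathrm{KL}(P\|R_\lambda),\ \mathrm{KL}(Q\|R_\lambda)\big),\qquad 0<\lambda<1 .$$
The linearized cost and the frontier integral are
$$\mathcal L_\lambda=\lambda\,\mathrm{KL}(P\|R_\lambda)+(1-\lambda)\,\mathrm{KL}(Q\|R_\lambda),\qquad \mathrm{FI}=2\int_0^1\mathcal L_\lambda\,d\lambda .$$
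The Jensen–Shannon divergence is $\mathcal L_{1/2}$.

**Regularity.** For a convex $f\ge0$ with $f(1)=0$, put $f^*(t)=tf(1/t)$ and $\psi_f(x,y)=yf(x/y)$, extended to the axes by continuity. Then $D_f(P\|Q)=\int\psi_f(p,q)$, where $p,q$ are densities. The function $\psi_f$ is convex and positively homogeneous.

We call $f$ *regular* if it is twice continuously differentiable, $f''(1)>0$, and the assumptions of [3, Appx. C] hold:

- $f(0)$ and $f^*(0)$ are finite;
- $|f'(t)|+|(f^*)'(t)|\le C(1+\log(1/t))$ on $(0,1)$;
- $tf''(t)$ and $t(f^*)''(t)$ are bounded.

We call a regular $f$ *logarithmic* if there are $\kappa,\kappa^*>0$ such that, as $t\to0$,
$$f(t)=f(0)-\kappa t\log\tfrac1t+O(t),\qquad f^*(t)=f^*(0)-\kappa^*t\log\tfrac1t+O(t).\tag{1}$$

The frontier integral has
$$\psi(x,y)=\frac{x+y}2-\frac{xy}{x-y}\log\frac xy$$
and is logarithmic with $\kappa=\kappa^*=1$. The cost $\mathcal L_\lambda$ is logarithmic with $\kappa=\lambda$ and $\kappa^*=1-\lambda$. The sum of the two coordinates of $\mathcal F_\lambda$, whose generator we denote by $f_\lambda$, is logarithmic with $\kappa=\kappa^*=1$. Regularity of these examples, and of each coordinate of $\mathcal F_\lambda$, follows from [3, Appx. C].

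**Smoothing schemes.** A *scheme* consists of a standard Borel space $\Omega$, a random seed $\omega$ independent of the data, and two measurable maps
$$A=A(X,\omega),\qquad B=B(Y,\omega)$$
whose values are probability distributions on $\Omega$. It estimates $D_f(P\|Q)$ by $D_f(A\|B)$. The scheme may depend on $n$, $k$ and $f$.

The only restriction is that each map sees one sample. The outputs need not approximate $P$ and $Q$, or even live on $\mathcal X$. Every rule for estimating a distribution gives a scheme, as does any random hashing or embedding shared by the two sides. The *empirical scheme* is $(\hat P_n,\hat Q_n)$.

With suprema over all distributions on $\mathcal X$, define
$$\mathrm{Bias}_f(A,B)=\sup_{P,Q}\big|\mathbb E D_f(A\|B)-D_f(P\|Q)\big|,$$
$$\mathrm{Risk}_f(A,B)=\sup_{P,Q}\mathbb E\big|D_f(A\|B)-D_f(P\|Q)\big| .$$

## 3 Main results

For independent $N\sim\mathrm{Poi}(x)$ and $M\sim\mathrm{Poi}(y)$, let
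$$e_f(x,y)=\mathbb E\psi_f(N,M)-\psi_f(x,y),\qquad c_f=\sup_{x,y\ge0}e_f(x,y),$$
and let $\eta(x)=\mathbb E[N\log N]-x\log x$. A symbol with probabilities $x/n$ and $y/n$ contributes about $e_f(x,y)/n$ to the bias of the empirical scheme.

**Exact minimaxity.** No scheme improves on the empirical one, even in the leading constant.

**Theorem 1.** *Let $f$ be logarithmic. Then*
$$\inf_{A,B}\mathrm{Bias}_f(A,B)=(c_f+o(1))\frac kn\qquad\text{if }\log n\ll k\ll n,$$
$$\inf_{A,B}\mathrm{Risk}_f(A,B)=(c_f+o(1))\frac kn\qquad\text{if }\sqrt n\ll k\ll n .$$
*The empirical scheme attains both asymptotic values. For the frontier integral,*
$$c_{\mathrm{FI}}=\sup_{x>0}\eta(x).$$

Numerically, $c_{\mathrm{FI}}\approx0.5802$, reached at $x\approx1.34$. The condition $k\gg\sqrt n$ says that the bias dominates the sampling fluctuations. The statement about bias also covers the quantization level $k\asymp n^{1/3}$ suggested in [3].

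The empirical bias always lies in $[0,c_fk/n]$, so subtracting $c_fk/(2n)$ from the estimate asymptotically halves its worst-case error. By Theorem 1, no processing of the two samples separately can imitate even this correction.

**Rigidity.** The lower bound comes from a stronger statement. A *tail law* is a compactly supported distribution $\pi$ on $[0,\infty)^2$ whose two marginals have no atoms. Draw $(\xi_i,\zeta_i)$ independently from $\pi$ for $1\le i<k$, and set
$$P(i)=\xi_i/n,\qquad Q(i)=\zeta_i/n,$$
with the remaining mass on the symbol $0$. Write $\mathbb E_\pi$ for the expectation over this pair, the samples and the seed. For $1\ll k\ll n$, the average bias of the empirical scheme is $(\int e_f\,d\pi+o(1))\,k/n$ (Lemma 7).

**Theorem 2.** *Let $\log n\ll k\ll n$. Suppose that a sequence of schemes satisfies*
$$\mathrm{Bias}_f(A,B)=o\Big(\frac kn\log\frac nk\Big)$$
*for one logarithmic $f$. Then, for every regular $\tilde f$ and every tail law $\pi$,*
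$$\liminf\ \frac nk\,\mathbb E_\pi\big[D_{\tilde f}(A\|B)-D_{\tilde f}(P\|Q)\big]\ \ge\ \int e_{\tilde f}\,d\pi .$$

Thus a scheme that removes a fixed fraction of the empirical bias on even one tail law has worst-case bias $\Omega((k/n)\log(n/k))$. This remains true if the scheme is designed with knowledge of $\pi$.

The mechanism is the logarithm in (1). Moving a mass of order $k/n$ onto a large set $S$ changes the divergence from $U_S$ by order $(k/n)\log(n/k)$. An accurate scheme must therefore be nearly unbiased for the mass of every such set. Completeness of the Poisson family then forces it to give, on average, mass $s/n$ to symbols seen $s$ times. By convexity, any variation around that average only increases the divergence.

The difficulty is that the output of a general scheme has no symbols, so the mass it gives to $S$ is undefined. We construct this mass from the scheme's own outputs on samples from $U_S$ (Lemma 9).

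**The whole frontier.** Exact minimaxity also holds for the loss used in [3, Cor. 2].

**Corollary 3.** *Fix $\lambda_0\in(0,1/2)$ and let $\sqrt n\ll k\ll n$. With $\lambda$ ranging over $[\lambda_0,1-\lambda_0]$,*
$$\inf_{A,B}\ \sup_{P,Q}\ \mathbb E\sup_\lambda\big\|\mathcal F_\lambda(A,B)-\mathcal F_\lambda(P,Q)\big\|_1=\Big(\sup_\lambda c_{f_\lambda}+o(1)\Big)\frac kn ,$$
*and the empirical scheme attains this value.*

## 4 Standard estimators and other $f$-divergences

**Smoothed distribution estimators.** The rules compared in [3] give a weight to each symbol seen $s$ times and then normalize.

- The add-$b$ rule uses $s+b$. Krichevsky–Trofimov is $b=1/2$ and Laplace is $b=1$.
- The Braess–Sauer rule uses $1/2$ for $s=0$, $2$ for $s=1$, and $s+3/4$ otherwise.
- The modified Good–Turing rule [15] uses $s$ if $s>\varphi_{s+1}$, and $(s+1)(\varphi_{s+1}+1)/\varphi_s$ otherwise. Here $\varphi_s$ is the number of symbols seen $s$ times.

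**Corollary 4.** *Let $\log n\ll k\ll n$ and fix $b>0$. Each of these rules, applied to both samples, has*
$$\mathrm{Bias}_{\mathrm{FI}}=\Omega\Big(\frac kn\log\frac nk\Big).$$
*For the add-$b$ rule this order is exact.*

The proof shows that each rule strictly reduces the bias on a particular tail law, which is consistent with the gains observed in [3]. The add-$b$ rule therefore shows that the $o(\cdot)$ in Theorem 2 cannot be replaced by $O(\cdot)$.

**The role of the logarithm.** Regularity alone does not imply Theorem 1. The interpolated $\chi^2$ divergence of [3] is a counterexample.

**Proposition 5.** *Let $f(t)=(t-1)^2/(\lambda t+1-\lambda)$ with $\lambda\in(0,1)\setminus\{1/2\}$, and let $\sqrt n\ll k\ll n$. The empirical scheme has risk $(c_f+o(1))k/n$. For every sufficiently small fixed $b>0$, the add-$b$ scheme has $\limsup\frac nk\mathrm{Risk}_f<c_f$.*

**All alphabet sizes.** Outside the setting of Theorem 1, smoothing can still gain at most a constant factor. This includes the regime $k\gtrsim n$, for which it is most often recommended.

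**Proposition 6.** *Let $f$ be regular, $n\ge1$ and $k\ge2$. Both $\inf_{A,B}\mathrm{Risk}_f(A,B)$ and the risk of the empirical scheme are of order*
$$\min\{1,k/n\}+n^{-1/2},$$
*with constants depending only on $f$.*

**Estimators that combine the samples.** These lower bounds are specific to schemes. With $H$ denoting entropy,
$$\mathcal L_\lambda=H(R_\lambda)-\lambda H(P)-(1-\lambda)H(Q),$$
and $n$ draws from $R_\lambda$ can be simulated from $X$ and $Y$. For $k\le n$, entropy can be estimated with root mean squared error $O(k/(n\log k)+\log k/\sqrt n)$ [16]. Integrating over $\lambda$ gives the same error for FI. This is $o(k/n)$ once $k\gg\sqrt n\log n$.

## 5 Conclusion

When $\sqrt n\ll k\ll n$, the raw histograms are an asymptotically minimax way to turn two samples separately into inputs for a divergence frontier. The usual smoothing rules exchange a constant-factor gain on some distributions for a logarithmic loss on others. A uniform improvement has to correct the estimate directly or process the samples jointly. Quantizers trained on the pooled evaluation sample are of the second kind and lie outside our bounds. We have not determined the best constant when $k/n$ tends to a positive limit.

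# Appendix

Throughout, $\rho=k/n$, $\Lambda=\log(n/k)$ and $I=\{1,\dots,k-1\}$. We write $\psi$ for $\psi_f$, and $N_i,M_i$ for the counts of symbol $i$ in $X,Y$.

## A The empirical scheme

**Lemma 7.** *Let $f$ be regular and let $\hat D=D_f(\hat P_n\|\hat Q_n)$.*

*(a) We have $c_f<\infty$ and $0\le\mathbb E\hat D-D_f(P\|Q)\le c_f\rho$.*

*(b) We have $\operatorname{Var}\hat D\le C/n$.*

*(c) If $1\ll k\ll n$, then $\rho^{-1}\mathbb E_\pi[\hat D-D_f(P\|Q)]\to\int e_f\,d\pi$ for every tail law $\pi$. The supremum of these limits is $c_f$.*

*Proof.* (a) Since $tf''(t)$ is bounded, $x\mapsto Cx\log x-\psi(x,y)$ is convex for every $y$. The same holds in the other variable. Applying Jensen's inequality in each variable gives $e_f(x,y)\le C(\eta(x)+\eta(y))$. For $N\sim\mathrm{Poi}(x)$,
$$\eta(x)=x\,\mathbb E\log\frac{N+1}x\le x\log\Big(1+\frac1x\Big)\le1,\tag{2}$$
so $c_f<\infty$.

A $\mathrm{Bernoulli}(t)$ variable is dominated by $\mathrm{Poi}(t)$ in the convex order, and this order is preserved by independent sums. Since $\hat D=n^{-1}\sum_i\psi(N_i,M_i)$, the bias contributed by symbol $i$ lies between $0$ and $e_f(nP(i),nQ(i))/n$.

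(b) Regularity gives $|\partial_x\psi(x,y)|\le C(1+\log_+(y/x))$. Also $\int_{s-1}^s\log(s/x)\,dx\le1$ for $s\ge1$. Deleting one occurrence of $i$ from $X$, while keeping the factor $1/n$, therefore changes $\hat D$ by at most $Cn^{-1}(2+\log_+(M_i/N_i))$. The squares of these changes sum to at most
$$\frac C{n^2}\sum_{i:N_i>0}N_i\Big(2+\log_+\frac{M_i}{N_i}\Big)^2\le\frac C{n^2}\sum_i(N_i+M_i)\le\frac Cn .$$
The same holds for $Y$, and the Efron–Stein inequality gives the claim.

(c) For fixed $x$, $\mathrm{Bin}(n,x/n)$ converges to $\mathrm{Poi}(x)$ with bounded second moments, and $\psi$ has linear growth. By (a) and bounded convergence, each $i\in I$ contributes $(\int e_f\,d\pi+o(1))/n$. The symbol $0$ contributes $O(1/n)$. Finally, $e_f$ is continuous, so uniform laws on small squares give values arbitrarily close to $c_f$. ∎

## B Recovering masses from an arbitrary scheme

### B.1 Reduction to deterministic schemes

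Our lower bounds for general schemes use only the expectations $\mathbb ED_f(A\|B)$. We may therefore assume that $A$ and $B$ are deterministic functions of the count vectors.

To see this, add two independent uniform permutations to the seed and use them to order the observations given their counts. Then replace each output by the joint law of the seed and a draw from that output. The two joint laws have the same seed marginal, so each $f$-divergence between them is the seed average of the original divergence. All expectations are unchanged.

There are now finitely many outputs. We identify them with their densities with respect to a common probability measure, which we omit from integrals.

### B.2 Pointwise inequalities

Fix a logarithmic $f$. For $x,y\ge0$ and $R>1$, define
$$h(x,y)=(\sqrt x-\sqrt y)^2,\qquad L(x,y)=x\log_+(y/x),$$
$$J(x,y)=x\wedge y+L(x,y)+L(y,x),\qquad K(x,y)=f^*(0)x+f(0)y-\psi(x,y),$$
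$$F_R(x,y)=(x\vee y)\,\mathbf 1\{x\vee y>R(x\wedge y)\},$$
with $L(0,y)=0$. All five functions are positively homogeneous. For probability densities, $D_f=f(0)+f^*(0)-\int K$.

The function $J$ is symmetric and nondecreasing in each variable, and
$$L(x,y)\le y,\qquad x\wedge y\le J(x,y)\le x\vee y,\qquad F_4\le4h .$$
The function $K$ is concave and vanishes on the axes. Hence it is nonnegative, superadditive and nondecreasing in each variable. Moreover,
$$\psi\asymp h,\qquad K(x,y)=\kappa L(x,y)+\kappa^*L(y,x)+O(x\wedge y),\qquad K\asymp J.\tag{3}$$
The first relation holds for every regular $f$, because $f(t)/(1-\sqrt t)^2$ and $f^*(t)/(1-\sqrt t)^2$ extend to positive continuous functions on $[0,1]$. The second is (1) together with homogeneity. The third follows from the second and from $K(x,y)\ge K(1,1)(x\wedge y)$.

**Lemma 8.** *For all nonnegative arguments,*
$$J(u,v)\le4\big[J(u',v)+J(u,v')+h(u,u')+h(v,v')\big],\tag{4}$$
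$$p\wedge u+L(u,p)\le4\big[J(z,u)+h(p,z)\big],\tag{5}$$
$$|L(p,u)-L(p,v)|\le(p\wedge u+p\wedge v)\log R+F_R(u,v).\tag{6}$$

*Proof.* If $u\le4u'$ or $v\le4v'$, then (4) follows from monotonicity and homogeneity. Otherwise $J(u,v)\le u+v\le4h(u,u')+4h(v,v')$.

The left side of (5) is at most $\min\{J(p,u),p\}$. Use the first bound if $p\le4z$ and the second otherwise.

For (6), suppose $u\ge v$. If $u>Rv$, the difference is at most $L(p,u)\le u$. Otherwise it is at most $p\,\mathbf 1\{p<u\}\log R$. ∎

### B.3 The recovered mass

Fix a scheme with $k<n$, and let $\epsilon=\mathrm{Bias}_f(A,B)$. For nonempty $S\subset\mathcal X$, let $\mu_S$ and $\nu_S$ be the outputs of $A$ and $B$ on fresh samples from $U_S$, all independent. The density $z=\nu_{\{0\}}$ is deterministic.

For a fixed probability density $p$ and $S\subset I$, define
$$m_p(S)=\frac1\Lambda\,\mathbb E\int L(p,\nu_S),\qquad\Delta(p)=\epsilon+\rho+\int h(p,z),$$
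with $m_p(\emptyset)=0$. Expectations in this subsection are over the fresh samples only. Thus $m_p(S)$ is a deterministic function of $(p,S)$, and $0\le m_p(S)\le1/\Lambda$.

The next lemma shows that $m_p$ is calibrated by the divergence, is nearly additive, and obeys an approximate data-processing inequality.

**Lemma 9.** *Let $p,q$ be probability densities.*

*(a) For nonempty $S\subset I$,*
$$\mathbb E\int K(p,\nu_S)=\kappa\Lambda\,m_p(S)+O(\Delta(p)),\qquad\mathbb E\int K(\mu_S,p)=\kappa^*\Lambda\,m_p(S)+O(\Delta(p)).$$

*(b) If $S,T\subset I$ are disjoint and $|S|,|T|\ge\gamma k$ for some $\gamma>0$, then*
$$|m_p(S\cup T)-m_p(S)-m_p(T)|\le C_\gamma\,\Delta(p)/\Lambda .$$

*(c) If $S_1,\dots,S_d\subset I$ are disjoint, there are numbers $u_j,v_j\ge0$ such that*
$$|u_j-m_p(S_j)|+|v_j-m_q(S_j)|\le C_d\,(\Delta(p)+\Delta(q))/\Lambda$$
*and, for every regular $\tilde f$,*
$$\int\psi_{\tilde f}(p,q)\ge\sum_{j=1}^d\psi_{\tilde f}(u_j,v_j).$$

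*The constants do not depend on the scheme or on $p,q$.*

*Proof.* Let $S,T\subset\mathcal X$ be nonempty and disjoint. Apply the definition of $\epsilon$ to the pairs $(U_S,U_S)$ and $(U_S,U_T)$. By (3), this gives the first two bounds in
$$\mathbb E\int h(\mu_S,\nu_S)\le C\epsilon,\qquad\mathbb E\int J(\mu_S,\nu_T)\le C\epsilon,\qquad\mathbb E\int J(\nu_S,\nu_T)\le C\epsilon.\tag{7}$$
The third follows from (4) with $(u,v,u',v')=(\nu_S,\nu_T,\mu_S,\mu_T)$.

Take $T=\{0\}$ in (7) and use (5). For nonempty $S\subset I$ and $u\in\{\mu_S,\nu_S\}$, we get
$$\mathbb E\int\big[p\wedge u+L(u,p)\big]\le C\Delta(p).\tag{8}$$
Then (6) with $R=4$ gives
$$\mathbb E\int L(p,\mu_S)=\Lambda\,m_p(S)+O(\Delta(p)).\tag{9}$$

(a) Combine the expansion of $K$ in (3) with (8) and (9).

(b) We first show that $\mu_{S\cup T}$ and $\nu_S\vee\nu_T$ are comparable outside a set of small mass.

Let $\chi(t)=K(t,1)$. This function is concave with $\chi(0)=0$. By (3), it is unbounded and $\chi(t)/t\to\infty$ as $t\to0$. Hence $\chi'(\theta)>0$ and $\chi(\theta)>\theta\chi'(\theta)$ for all $\theta>0$. For $\theta\in[\gamma,1-\gamma]$, set
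$$G_\theta(x,y)=x-\theta y-\frac{K(x,y)-\chi(\theta)y}{\chi'(\theta)} .$$
The tangent inequality for $\chi$ at $\theta$ gives $G_\theta\ge0$. The positivity of $\chi(\theta)/\chi'(\theta)-\theta$ gives
$$G_\theta(x,y)\ge x-K(x,y)/\chi'(1).$$
Both $G_\theta(1,0)$ and $G_\theta(0,1)$ are positive. By continuity, homogeneity and compactness, there is $c>0$ such that $G_\theta\ge2cF_R$ for all large $R$, uniformly in $\theta$. Fix such an $R$ that also satisfies $K(1,1/R)\le c\chi'(1)$.

We claim that, for all $w,u,v\ge0$,
$$G_\theta(w,u)+G_{1-\theta}(w,v)-w\ \ge\ cF_R(w,u\vee v)-C_\gamma J(u,v).\tag{10}$$
By symmetry, assume $v\le u$. The left side is at least $2cF_R(w,u)-K(w,v)/\chi'(1)$. If $w\le Ru$, then $K(w,v)\le RK(u,v)\le C_\gamma J(u,v)$. If $w>Ru$, then $K(w,v)\le wK(1,1/R)\le c\chi'(1)F_R(w,u)$. This proves (10).

Now take $\theta=|S|/|S\cup T|$ and $(w,u,v)=(\mu_{S\cup T},\nu_S,\nu_T)$. Since $\sum_iK(U_{S\cup T}(i),U_S(i))=\chi(\theta)$, the definition of $\epsilon$ gives
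$$\mathbb E\int G_\theta(w,u)=1-\theta+O(\epsilon).$$
Likewise $\mathbb E\int G_{1-\theta}(w,v)=\theta+O(\epsilon)$. The expected integral of the left side of (10) is therefore $O(\epsilon)$. With (7), this yields
$$\mathbb E\int F_R(\mu_{S\cup T},\nu_S\vee\nu_T)\le C_\gamma\epsilon .$$
By (6), (8) and (9),
$$\Big|\Lambda\,m_p(S\cup T)-\mathbb E\int L(p,\nu_S\vee\nu_T)\Big|\le C_\gamma\Delta(p).$$
Finally,
$$L(p,\nu_S\vee\nu_T)=L(p,\nu_S)+L(p,\nu_T)-L(p,\nu_S\wedge\nu_T).$$
The last term is at most $J(\nu_S,\nu_T)$, which (7) controls.

(c) For empty sets take $u_j=v_j=0$, and discard them. Write $\nu_j=\nu_{S_j}$ and $s=p+q$. Let $\Omega_j$ be the set on which $j$ is the first index maximizing $\nu_j$. Put
$$W_j=\mathbf 1_{\Omega_j}\min\Big\{1,\frac{\log_+(\nu_j/s)}\Lambda\Big\},\qquad u_j=\mathbb E\int pW_j,\qquad v_j=\mathbb E\int qW_j,$$
with $W_j=0$ where $s=0$. Since $\sum_jW_j\le1$, homogeneity and Jensen's inequality give the required inequality for $\psi_{\tilde f}$.

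It remains to bound the nonnegative function $L(p,\nu_j)-\Lambda pW_j$. Outside $\Omega_j$ it is at most $\nu_j\le\sum_{i\ne j}\nu_i\wedge\nu_j$. On $\Omega_j$ it equals
$$p\log_+\frac{s\wedge\nu_j}p+p\log_+\frac{\rho\nu_j}s\ \le\ p\wedge\nu_j+q\wedge\nu_j+\rho\nu_j .$$
By (7) and (8), its expected integral is at most $C_d(\Delta(p)+\Delta(q))$. The same argument applies to $q$. ∎

## C Rigidity and exact minimaxity

### C.1 Proof of Theorem 2

Fix $\pi$ and recall that $\epsilon=o(\rho\Lambda)$ and $\Lambda\to\infty$. Let $N=(N_i)_{i\in I}$ and $M=(M_i)_{i\in I}$. Let $p=p_N$ and $q=q_M$ be the outputs of the scheme.

**Step 1: the recovered masses are nearly unbiased.** Both $P$ and $Q$ are within $O(\rho)$ of $U_{\{0\}}$ in $\ell_1$, so their $f$-divergences from it are $O(\rho)$. Compare $p$ with $z$, and compare $q$ with $\mu_{\{0\}}$. Using (3), (7) and the triangle inequality for the Hellinger distance, we obtain, uniformly in $(\xi,\zeta)$,
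$$\mathbb E[\Delta(p)+\Delta(q)\mid\xi,\zeta]\le C(\epsilon+\rho)=o(\rho\Lambda).\tag{11}$$

Fix $\gamma>0$ and $S\subset I$ with $|S|\ge\gamma k$. The $\xi_i$ are bounded, so (3) gives
$$K(\xi_i/n,1/|S|)=\kappa\Lambda\xi_i/n+O(1/n).$$
The definition of $\epsilon$ for the pair $(P,U_S)$, together with Lemma 9(a), now gives
$$\mathbb E[m_p(S)\mid\xi,\zeta]=\frac1n\sum_{i\in S}\xi_i+o(\rho),\tag{12}$$
uniformly in $S$, $\xi$ and $\zeta$. The pair $(U_S,Q)$ gives the same statement for $q$ and $\zeta$.

**Step 2: Poisson counts.** Let $\mathbb P'$ be the law under which, given $(\xi,\zeta)$, the counts $N_i,M_i$ are independent Poisson variables with means $\xi_i,\zeta_i$. Set $p_N=z$ when $\sum_iN_i>n$, and likewise for $q_M$.

Given $\xi$, the multinomial and Poisson laws of $N$ agree conditionally on the total. The totals are $\mathrm{Bin}(n,t)$ and $\mathrm{Poi}(nt)$ with $t=P(I)=O(\rho)$, and the total variation distance between these is at most $t$ [17]. The same holds for $M$. Hence $\mathbb P'$ is within $O(\rho)$ of the true law in total variation.

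Since $0\le m_p,m_q\le1/\Lambda$, switching between the two laws changes $\mathbb Em_p(S)$ and $\mathbb Em_q(S)$ by $o(\rho)$, even when $S$ is random. Since $\int h\le2$, we also have $\mathbb E'[\Delta(p)+\Delta(q)]=o(\rho\Lambda)$.

**Step 3: a limiting linear functional.** Let $V_i$ be independent uniform variables on $[0,1]$. For $g:\{0,1,\dots\}\to[0,1]$, put
$$S_g=\{i\in I:V_i<g(N_i)\},\qquad\Theta_n(g)=\rho^{-1}\mathbb E'm_p(S_g),\qquad\Theta_*(g)=\mathbb E'[N_1g(N_1)].$$
Under $\mathbb P'$ the tuples $(\xi_i,\zeta_i,N_i,M_i,V_i)$ are i.i.d., with a law that does not depend on $n$. Also $r_s:=\mathbb P'(N_1=s)>0$ for every $s$.

Suppose a set $S$ is selected by applying one fixed rule to each tuple. Then $(N,S)$ has the same law as $(N,S_g)$, where $g(s)=\mathbb P'(1\in S\mid N_1=s)$. Because $p$ depends only on $N$,
$$\rho^{-1}\mathbb E'm_p(S)=\Theta_n(g).\tag{13}$$
If $g\not\equiv0$, Hoeffding's inequality gives $|S|\ge\gamma k$ for some fixed $\gamma>0$, except with probability $e^{-\Omega(k)}$. This probability is $o(\rho)$ because $k\gg\log n$, so the exceptional event is negligible.

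We draw two conclusions. First, let $g+g'\le1$. Lemma 9(b), applied to $S_g$ and $S_{g+g'}\setminus S_g$, and (13) give
$$\Theta_n(g+g')=\Theta_n(g)+\Theta_n(g')+o(1).\tag{14}$$
Second, for measurable $u:[0,\infty)\to[0,1]$, let $Tu(s)=\mathbb E'[u(\xi_1)\mid N_1=s]$. Applying (12) and (13) to $S=\{i:V_i<u(\xi_i)\}$ gives
$$\Theta_n(Tu)\to\mathbb E[\xi_1u(\xi_1)]=\Theta_*(Tu),\tag{15}$$
where the equality uses $\mathbb E'[N_1\mid\xi_1]=\xi_1$. Both conclusions are trivial when one of the selected sets is almost surely empty.

By (14), and by (15) with $u=1$, each sequence $\Theta_n(g)$ is bounded. Let $\Theta(g)$ be its limit along a fixed free ultrafilter. Then $\Theta$ is nonnegative and additive, hence monotone and homogeneous. It extends to a positive, and therefore bounded, linear functional on the space of bounded sequences.

**Step 4: completeness.** On sequences tending to zero, the bounded functional $\Theta-\Theta_*$ has the form $g\mapsto\sum_sd_sg(s)$ with $\sum_s|d_s|<\infty$. Let $\pi_1$ be the law of $\xi_1$, and let $\bar x$ be the largest point of its support. Consider
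$$\Phi(x)=\sum_{s\ge0}\frac{d_s}{s!\,r_s}x^s .$$
By Tonelli's theorem,
$$\int e^{-x}\sum_s\frac{|d_s|}{s!\,r_s}x^s\,d\pi_1(x)=\sum_s|d_s|<\infty .$$
Thus $\Phi$ has radius of convergence at least $\bar x$.

Suppose $u$ vanishes above some $x_0<\bar x$. Then
$$Tu(s)\le\frac{x_0^s}{\int e^{-x}x^s\,d\pi_1(x)}\to0\qquad(s\to\infty).$$
So (15) and Fubini's theorem give
$$0=\sum_sd_s\,Tu(s)=\int u(x)e^{-x}\Phi(x)\,d\pi_1(x).$$
Hence $\Phi=0$ holds $\pi_1$-almost everywhere on $[0,\bar x)$. Since $\pi_1$ has no atoms, $\Phi$ has uncountably many zeros inside its disc of convergence. Therefore every $d_s$ is zero.

The ultrafilter was arbitrary, so $\Theta_n(g)\to\Theta_*(g)$ for every finitely supported $g$. Steps 3 and 4 apply equally to $q$ and $M$.

**Step 5: convexity.** Let
$$S_{st}=\{i\in I:N_i=s,\ M_i=t\},\qquad r_{st}=\mathbb P'(N_1=s,\ M_1=t).$$
In (13), the set $S_{st}$ corresponds to $g=(r_{st}/r_s)\mathbf 1_{\{s\}}$. By Steps 2 and 4, under the true law,
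$$\rho^{-1}\mathbb E_\pi m_p(S_{st})\to s\,r_{st},\qquad\rho^{-1}\mathbb E_\pi m_q(S_{st})\to t\,r_{st}.$$

Fix $s_0$ and apply Lemma 9(c) to the sets $S_{st}$ with $s,t\le s_0$. By (11), the resulting numbers satisfy $\rho^{-1}\mathbb E_\pi u_{st}\to s\,r_{st}$ and $\rho^{-1}\mathbb E_\pi v_{st}\to t\,r_{st}$. Jensen's inequality, homogeneity and continuity give
$$\liminf\rho^{-1}\,\mathbb E_\pi D_{\tilde f}(A\|B)\ge\sum_{s,t\le s_0}r_{st}\,\psi_{\tilde f}(s,t).$$
As $s_0\to\infty$, the right side increases to $\mathbb E'\psi_{\tilde f}(N_1,M_1)$.

On the other hand, $\psi_{\tilde f}(P(0),Q(0))=O(\rho^2)$, so
$$\rho^{-1}\mathbb E_\pi D_{\tilde f}(P\|Q)\to\mathbb E\psi_{\tilde f}(\xi_1,\zeta_1).$$
The difference of the two limits is $\int e_{\tilde f}\,d\pi$. ∎

### C.2 Proof of Theorem 1

By Lemma 7, the empirical scheme has bias at most $c_f\rho$ and risk at most $c_f\rho+Cn^{-1/2}$.

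Suppose that, along a subsequence, some schemes had bias at most $(c_f-\delta)\rho$ with $\delta>0$. This is $o(\rho\Lambda)$. Theorem 2, with $\tilde f=f$ and a tail law satisfying $\int e_f\,d\pi>c_f-\delta$, gives a contradiction. Since the risk is at least the bias, both lower bounds follow. The constant $c_{\mathrm{FI}}$ is computed in Appx. D. ∎

### C.3 Proof of Corollary 3

For each $\lambda$, the loss is at least the error in $D_{f_\lambda}$. Theorem 1 therefore gives the lower bound.

For the empirical scheme, both coordinates have nonnegative bias, and the two biases sum to at most $c_{f_\lambda}\rho$. The proof of Lemma 7(a) bounds $c_{f_\lambda}$ uniformly on $[\lambda_0,1-\lambda_0]$. It remains to control the fluctuations uniformly in $\lambda$.

Let $Z(\lambda)$ be the first coordinate of $\mathcal F_\lambda(\hat P_n,\hat Q_n)$. Then
$$Z'(\lambda)=-\frac1n\sum_i\frac{N_i(N_i-M_i)}{\lambda N_i+(1-\lambda)M_i},$$
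with $0/0=0$. Each summand is a Lipschitz function of $(N_i,M_i)$, with a constant depending only on $\lambda_0$. The Efron–Stein inequality gives $\operatorname{Var}Z'(\lambda)\le C/n$. Together with Lemma 7(b),
$$\mathbb E\sup_\lambda|Z(\lambda)-\mathbb EZ(\lambda)|\le\sqrt{\operatorname{Var}Z(1/2)}+\int_{\lambda_0}^{1-\lambda_0}\sqrt{\operatorname{Var}Z'(\lambda)}\,d\lambda\le\frac C{\sqrt n}.$$
The second coordinate is symmetric, and $n^{-1/2}=o(\rho)$. ∎

## D The constant for the frontier integral

Here $K(x,y)=xy\log(x/y)/(x-y)$, and $x\wedge y\le K(x,y)\le\sqrt{xy}$. For independent Poisson variables $N,M$ with means $x,y$,
$$e_{\mathrm{FI}}(x,y)=K(x,y)-\mathbb EK(N,M).$$

**Lemma 10.** *For $x\ge1/2$, we have $-x\eta'(x)\le1/(2e)$.*

*Proof.* By (2) and Frullani's integral,
$$\frac{\eta(x)}x=\int_0^\infty\Big(e^{-xs}-e^{-s}e^{-x(1-e^{-s})}\Big)\frac{ds}s .$$
Restrict to $s\ge\delta$, substitute $v=1-e^{-s}$ in the second term, and let $\delta\to0$. The mismatch between the lower limits contributes $O(\delta)$. We obtain
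$$\eta(x)=\int_0^\infty xe^{-xv}W(v)\,dv,$$
where $W(v)=1/v+1/\log(1-v)$ for $v<1$, and $W(v)=1/v$ for $v\ge1$.

The inequalities $v/(1-v/2)\le-\log(1-v)\le v/(1-v)$ show that $W\le1$ everywhere and $W\ge1/2$ on $(0,2]$. Differentiating gives
$$-x\eta'(x)=\int_0^\infty(s-1)e^{-s}\,W(s/x)\,ds .$$
The positive and negative parts of $(s-1)e^{-s}$ each have integral $1/e$. On the negative part $s/x\le2$. The integral is therefore at most $1/e-1/(2e)$. ∎

**Proposition 11.** $c_{\mathrm{FI}}=\sup_x\eta(x)$.

*Proof. Lower bound.* We have
$$K(s,y)=s\log(y/s)+(s/y)K(s,y),$$
and the last term lies in $[0,s^{3/2}y^{-1/2}]$. By concavity, $\mathbb EK(N,M)\le\mathbb EK(N,y)$. Hence $e_{\mathrm{FI}}(x,y)\ge\eta(x)-y^{-1/2}\mathbb EN^{3/2}$. Let $y\to\infty$.

*Upper bound.* Assume $x\le y$ and put $\sigma=x+y$. Suppose first that $\sigma\le3/2$. Since $1-e^{-x}\ge xe^{-x/2}$,
$$e_{\mathrm{FI}}(x,y)\le\sqrt{xy}-\mathbb P(N\ge1,M\ge1)\le\sqrt{xy}-xy\,e^{-3/4}\le\frac{e^{3/4}}4<0.53 .$$
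This is less than $\eta(1)$, because $\eta(1)\ge e^{-1}(\log2+\frac12\log3+\frac16\log4)>0.54$.

Now let $\sigma>3/2$. For $u\in(0,1)$ and $v=2u-1$, the series for $\operatorname{artanh}$ gives
$$\phi(u):=\psi(u,1-u)=\sum_{j\ge1}\frac{v^{2j}}{4j^2-1},\qquad\frac1{u(1-u)}-\phi''(u)=4\sum_{j\ge1}\frac{v^{2j-2}}{2j+1}\ge\frac43 .$$
So $u\log u+(1-u)\log(1-u)-\frac23u^2-\phi(u)$ is convex, and so is its perspective
$$x\log x+y\log y-\sigma\log\sigma-\frac{2x^2}{3\sigma}-\psi(x,y).$$

Set $u=x/\sigma\le1/2$. Given $N+M$, the variable $N$ is binomial with parameter $u$. Hence
$$\mathbb E\frac{N^2}{N+M}-\frac{x^2}\sigma=u(1-u)(1-e^{-\sigma}).$$
Jensen's inequality for the perspective gives
$$e_{\mathrm{FI}}(x,y)\le\eta(x)+\eta(y)-\eta(\sigma)-\tfrac23u(1-u)(1-e^{-\sigma}).$$
Since $y\ge3/4$, Lemma 10 gives
$$\eta(y)-\eta(\sigma)\le\frac1{2e}\log\frac1{1-u}\le\frac{2\log2}e\,u(1-u).$$
The second inequality compares a convex and a concave function that agree at $u=0$ and $u=1/2$. Finally,
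$$\frac{2\log2}e<0.511<\frac23(1-e^{-3/2}),$$
so $e_{\mathrm{FI}}(x,y)\le\eta(x)$. ∎

## E Proofs for Section 4

### E.1 Proof of Corollary 4

**The limiting bias on one tail law.** Let $\xi_1=\zeta_1$ be uniform on $[1,2]$. Then $P=Q$ and $\int e_{\mathrm{FI}}\,d\pi=\mathbb E'\psi(N_1,M_1)$. By Step 2 of Appx. C.1, limits in probability can be computed with Poisson counts.

For each rule, the weight of a symbol with fixed count $s$ converges in probability to a number $w(s)$. For Good–Turing, the law of large numbers gives
$$w(s)=(s+1)r_{s+1}/r_s=\mathbb E'[\xi_1\mid N_1=s]\in[1,2].$$

Suppose that $\sum_{i\in I}N_i\le n/4$ and that $n$ is large. The symbol $0$ then has weight $N_0+O(1)$. For every $s_0\ge0$, the symbols of $I$ with count at least $s_0$ have total weight at most
$$C\sum_{i\in I}(N_i+1)\mathbf 1\{N_i\ge s_0\}.\tag{16}$$
For Good–Turing this holds because the symbols with count $s$ have total weight at most $(2s+1)\varphi_s+(s+1)\varphi_{s+1}$.

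It follows that the normalizing constants are $n(1+O_{\mathbb P}(\rho))$, and that the symbol $0$ contributes $O_{\mathbb P}(\rho^2)$ to FI. Apply the law of large numbers to the symbols with bounded counts, and use (16) and the linear growth of $\psi$ for the rest. This gives
$$\rho^{-1}\mathrm{FI}(A,B)\to\mathbb E'\psi(w(N_1),w(M_1))\quad\text{in probability}.$$

We also have $\mathrm{FI}(A,B)\le Cn^{-1}\sum_{i\in I}(N_i+M_i+1)$. This follows from (16) and $\mathrm{FI}(A,B)\le C\|A-B\|_1$ when both totals are at most $n/4$, and it is trivial otherwise. So $\rho^{-1}\mathrm{FI}(A,B)$ is bounded in $L^2$ under the true law, and its expectation converges to the same limit.

**Each limit is smaller than $\mathbb E'\psi(N_1,M_1)$.**

- *Good–Turing.* By convexity, the limit is at most $\psi(1,2)=\frac32-2\log2<0.12$. The event $N_1M_1=0$ alone gives $\mathbb E'\psi(N_1,M_1)\ge\mathbb E[\xi_1e^{-\xi_1}]\ge2e^{-2}>0.27$.

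- *Add-$b$.* Subadditivity gives $\psi(s+b,t+b)\le\psi(s,t)$. The inequality is strict at $(0,1)$, because $K(b,b+1)>b$.

- *Braess–Sauer.* For $1\le s<t$, we have $w(s)\ge s$ and $0<w(t)-w(s)\le t-s$. Thus $\psi(w(s),w(t))\le\psi(w(s),w(s)+t-s)\le\psi(s,t)$. For $t\ge1$, we have $\psi(w(0),w(t))\le\frac t2+\frac34-K(\frac12,2)<\frac t2=\psi(0,t)$.

By Theorem 2, none of these rules has bias $o(\rho\Lambda)$ along any subsequence. This proves the lower bound.

**Upper bound for add-$b$.** Here $A=(1-\tau)\hat P_n+\tau U_{\mathcal X}$ and $B=(1-\tau)\hat Q_n+\tau U_{\mathcal X}$, with $\tau=bk/(n+bk)$. The function $K$ is monotone and subadditive in each variable separately, and it is jointly superadditive. Therefore
$$0\le\sum_iK(A(i),B(i))-(1-\tau)\sum_iK(\hat P_n(i),\hat Q_n(i))\le2K(\tau,1).$$
The add-$b$ and empirical estimates differ by at most $\tau+2K(\tau,1)=O(\rho\Lambda)$. Lemma 7(a) completes the proof. ∎

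### E.2 Proof of Proposition 5

The statement about the empirical scheme follows from Lemma 7. The function $\psi(x,y)=(x-y)^2/(\lambda x+(1-\lambda)y)$ is Lipschitz on $[0,\infty)^2$.

For independent Poisson variables $N,M$ with means $(x,y)\ne(0,0)$, put
$$D=N-M,\qquad Z=\lambda N+(1-\lambda)M,\qquad r=\mathbb ED/\mathbb EZ .$$
With the convention $0/0=0$, we have $e_f(x,y)=\mathbb E[(D-rZ)^2/Z]$. If $x+y\to\infty$ and $x/y\to t\in(0,\infty)$, the central limit theorem gives
$$e_f(x,y)\to\frac{t(1+t)}{(\lambda t+1-\lambda)^3}.\tag{17}$$
To justify convergence of the expectation, note that on $\{Z\ge\mathbb EZ/2\}$ the integrand has bounded second moment. The complementary event has probability $e^{-\Omega(\mathbb EZ)}$, and there the integrand is $O(\mathbb EZ)$.

At $t=1$, the limit in (17) equals $2$ and has logarithmic derivative $\frac32-3\lambda\ne0$. Hence $c_f>2$.

For $b>0$, let
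$$d_b(x,y)=\mathbb E[\psi(N,M)-\psi(N+b,M+b)]=\mathbb E\frac{bD^2}{Z(Z+b)},\qquad c'=\sup_{x,y}\,(e_f-d_b).$$
We claim that $c'<c_f$. Otherwise there is a sequence of points along which $e_f\to c_f$ and $d_b\to0$. A finite limit point would have $d_b=0$, so it would be the origin, where $e_f=0$. Hence $x+y\to\infty$. Then $D/Z-r\to0$ in probability, and $d_b\to0$ forces $r\to0$. Thus $x/y\to1$, and (17) gives $e_f\to2<c_f$, a contradiction.

The add-$b$ estimate is $(n+bk)^{-1}\sum_i\psi(N_i+b,M_i+b)$. The convex-order argument of Lemma 7(a) bounds its bias above by $c'\rho$. By the Lipschitz property, it is at least the empirical estimate minus $Cb\rho$, with $C$ independent of $b$. Its bias is therefore at least $-Cb\rho$. Its variance is $O(1/n)$ by the Efron–Stein inequality. Any $b<c_f/C$ proves the claim. ∎

### E.3 Proof of Proposition 6

The upper bound follows from Lemma 7 and the boundedness of $D_f$.

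For the term $n^{-1/2}$, take $Q=(\frac12,\frac12)$ and $P=(t,1-t)$, with $t=\frac34$ or $t=\frac34+cn^{-1/2}$. For small $c$, the two laws of the data are within $1/2$ in total variation. The two divergences differ by $\Omega(n^{-1/2})$, since $f'(3/2)>f'(1/2)$. Le Cam's two-point bound applies.

For the term $\min\{1,k/n\}$, we turn the scheme into an estimator of $P$. Use the reduction of Appx. B.1, write $p_N,q_M$ for the outputs, and let $\epsilon=\mathrm{Bias}_f(A,B)$. Define
$$d(N,Q)=\mathbb E\int h(p_N,q_M),$$
where the expectation is over counts $M$ drawn from $Q$. This is a polynomial in $Q$, so it has a minimizer $\tilde P(N)$ on the simplex.

Fix $N$, $P$ and $Q$. Draw independent counts $N',M$ from $P$ and $M'$ from $Q$. Apply the Hellinger triangle inequality along $p_{N'},q_M,p_N,q_{M'}$. Since $\psi\asymp h$,
$$D_f(P\|Q)\le\epsilon+C\,\mathbb E\int h(p_{N'},q_{M'})\le C\big(\epsilon+d(N,P)+d(N,Q)\big).$$
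Take $Q=\tilde P(N)$, so that $d(N,Q)\le d(N,P)$, and average over $N$ drawn from $P$. This gives
$$\mathbb E\|\tilde P-P\|_1^2\le C\,\mathbb ED_f(P\|\tilde P)\le C\epsilon\qquad\text{for every }P .$$
Every estimator of a distribution on $k\ge2$ symbols has worst-case expected $\ell_1$ error at least $c\min\{1,\sqrt{k/n}\}$ (see [18]). Hence $\epsilon\ge c\min\{1,k/n\}$. ∎
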